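# The Exact Summability Exponent of Shrinking Projection Methods for Class $\mathcal T$ Mappings in Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For class $\mathcal T$ mappings with a common fixed point, the residuals of the shrinking projection method are square summable. We find the critical exponent in $\mathbb R^d$ for every $d\ge2$. It is given by $\gamma_2=1$, $\gamma_3=4/3$ and $\gamma_{d+2}=1+\gamma_d/2$. The residuals are always $p$-summable for $p>\gamma_d$, and one continuous mapping makes them fail to be $p$-summable for every $0<p<\gamma_d$. We deduce that, for two or more mappings whose cuts are added in parallel, the worst-case number of steps needed to reach relative residual $\varepsilon$ is $\varepsilon^{-\gamma_d+o(1)}$.

## 1. Introduction

Let $H$ be a real Hilbert space, and write $P_C$ for the metric projection onto a nonempty closed convex set $C$. For $x,y\in H$ put
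$$H(x,y)=\{z\in H:\langle z-y,x-y\rangle\le0\}.$$
A mapping $T:H\to H$ belongs to the class $\mathcal T$, or is a *cutter*, if $\operatorname{Fix}(T)\subset H(x,Tx)$ for all $x$.

Bauschke and Combettes [1] obtained strong convergence for this class by projecting the starting point onto two half-spaces at each step. Takahashi, Takeuchi and Kubota [2] introduced the shrinking projection method, which keeps every half-space, for nonexpansive mappings. Dong, He and Su [3] carried it over to sequences $T_n\in\mathcal T$ with $F=\bigcap_n\operatorname{Fix}(T_n)\ne\emptyset$:
$$C_1=H,\quad x_1=x_0,\qquad C_{n+1}=C_n\cap H(x_n,T_nx_n),\qquad x_{n+1}=P_{C_{n+1}}x_0.\tag{1.1}$$
They proved that $x_n\to P_Fx_0$ under a coherence assumption. Their proof rests on the estimate
$$\sum_{n\ge1}\|x_n-T_nx_n\|^2\le R^2,\qquad R=\operatorname{dist}(x_0,F).\tag{1.2}$$

Later, Bauschke, Chen and Wang [4] proved convergence for a single fixed-point closed mapping. Pang studied a version for several convex sets [5] and obtained rates for Haugazeau-type methods under a linear error bound [6]. Without an error bound, (1.2) is the best general estimate known to us in dimensions $d\ge3$. It holds equally for the method with two half-spaces, so it does not show what is gained by keeping all the cuts.

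We determine how far the exponent in (1.2) can be lowered in $\mathbb R^d$. Define
$$\gamma_2=1,\qquad\gamma_3=\tfrac43,\qquad\gamma_{d+2}=1+\tfrac12\gamma_d.$$
Thus $\gamma_{2k}=2-2^{1-k}$ and $\gamma_{2k+1}=2-2^{2-k}/3$.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $\gamma_d$ | 1 | 4/3 | 3/2 | 5/3 | 7/4 | 11/6 | 15/8 |

Theorem 2.6 shows that
$$\sum_{n\ge1}\|x_n-T_nx_n\|^p\le K(d,p)\,R^p\qquad\text{for every }p>\gamma_d,$$
assuming only that $T_n\in\mathcal T$ and $F\neq\emptyset$. Theorem 2.8 shows that the series can diverge for all $0<p<\gamma_d$, even when every $T_n$ is the same continuous mapping. We do not decide the endpoint $p=\gamma_d$.

The proof reduces the problem to counting how often a $\frac12$-Hölder path of affine functions can rise above all its earlier values. The main step removes two variables at once. Two ingredients are classical. Lemma 2.1 adapts the parallel-body argument of Dudley [7] and of Bronshtein and Ivanov [8]. The lower bounds visit many points of a curved convex surface, as does the well-known slow example for Kelley's method [9, Section 3.3.2].

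We use the following notation:

1. Coordinates are written as superscripts, $\|\cdot\|$ is the Euclidean norm, and $|\cdot|$ is the maximum norm.
2. $\Omega_d=[-1,1]^{d-2}$, so $\Omega_2$ is a point. For an affine function $a(u)=a(0)+\langle\xi,u\rangle$ on $\Omega_d$, we put $\|a\|_\infty=\max_{\Omega_d}|a|=|a(0)|+\sum_\alpha|\xi^\alpha|$. Hence $|a(u)-a(u')|\le\|a\|_\infty|u-u'|$.
3. $\Lambda=\log(2/\varepsilon)$ for $0<\varepsilon\le1$. The letter $K$ denotes positive constants that depend only on the dimension and on the exponents $p,p'$.

The tools we need are as follows.

**Lemma 1.1** (see [1]). *Let $T:H\to H$ have a fixed point. Then $T\in\mathcal T$ if and only if $2T-I$ is quasi-nonexpansive. In that case $\alpha I+(1-\alpha)T\in\mathcal T$ for $0\le\alpha\le1$.*

**Lemma 1.2** (Fan, Glicksberg and Hoffman [10]). *If $\varphi,\psi$ are real convex functions on a convex set and $\max(\varphi,\psi)\ge0$ there, then $(1-\theta)\varphi+\theta\psi\ge0$ there for some $\theta\in[0,1]$.*

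**Lemma 1.3.** *Let $\Sigma\subset\mathbb R^d$ be closed and $y\in\Sigma$. Let $\tau:\Sigma\to\mathbb R^d$ be continuous, with $y$ as its only fixed point and with $y\in H(x,\tau x)$ for all $x\in\Sigma$. Then $\tau$ extends to a continuous $T\in\mathcal T$ with $\operatorname{Fix}(T)=\{y\}$.*

*Proof.* The condition $y\in H(x,z)$ says that $z$ lies in the closed ball $D(x)$ with diameter $[x,y]$. Extend $\tau$ continuously by Tietze's theorem. Put $\chi(x)=\min\{1,\operatorname{dist}(x,\Sigma)\}$ and
$$Tx=(1-\chi(x))P_{D(x)}\tau x+\chi(x)y.$$
Then $T$ is continuous, agrees with $\tau$ on $\Sigma$, and satisfies $Tx\in D(x)$. Off $\Sigma$ we have $\|Tx-y\|<\|x-y\|$, so there is no new fixed point. $\square$

**Definition 1.4.** A sequence $v_1,\dots,v_n$ in a normed space has *duration at most $L$* if there are times $0\le t_1\le\dots\le t_n\le L$ with $\|v_j-v_i\|^2\le t_j-t_i$ for $i<j$.

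Reversing the order, repeating a term in place, and deleting terms all preserve such a bound. A $\kappa$-Lipschitz map multiplies it by $\kappa^2$. The termwise sum of sequences of durations at most $L$ and $L'$ has duration at most $2(L+L')$. A monotone real sequence in an interval of length $D$ has duration at most $D^2$.

**Lemma 1.5** (Morton's order [11]). *Let $m=2^k$. The grid $\Gamma_m=\{0,\dots,m-1\}^2$, with the maximum norm, can be ordered so that:*

(i) *if $\bar y$ precedes $y$, then $\bar y^1<y^1$ or $\bar y^2<y^2$;*

(ii) *running through the grid $J$ times gives a sequence of duration at most $J(3k+1)m^2$.*

*Proof.* Order the quadrants as lower left, lower right, upper left, upper right, and order each quadrant recursively. This gives (i). Insert a time gap $m^2$ between successive quadrants. The resulting durations satisfy $L_0=0$ and $L_k\le4L_{k-1}+3\cdot4^k$, so $L_k\le3km^2$. A further gap $m^2$ between successive runs gives (ii). $\square$

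**Definition 1.6.** Affine functions $a_1,\dots,a_n$ on $\Omega_d$ form an *$\varepsilon$-chain* if there are points $u_i\in\Omega_d$ such that
$$a_i(u_i)\ge a_j(u_i)+\varepsilon\qquad(j<i).$$
Let $N_d(\varepsilon)$ be the greatest length of an $\varepsilon$-chain of duration at most $1$ in the norm $\|\cdot\|_\infty$.

Successive times of a chain differ by at least $\varepsilon^2$, so $N_d(\varepsilon)\le1+\varepsilon^{-2}$. By scaling, an $\varepsilon$-chain of duration at most $L$ has length at most $N_d(\varepsilon/\sqrt L)$. Also $N_2(\varepsilon)=1+\lfloor1/\varepsilon\rfloor$.

## 2. Main Results

We first determine the growth of $N_d(\varepsilon)$ and then transfer the result to (1.1). We begin with a count in one variable.

**Lemma 2.1.** *Let $0<\varepsilon\le\min\{\delta,1\}$. Let*
$$0\le G_0\le G_1\le\dots\le G_n\le G_0+2\delta$$
*be convex $1$-Lipschitz functions on $[-1,1]$. Suppose that $G_k(s_k)\ge G_{k-1}(s_k)+\varepsilon$ for $1\le k\le n$. Then*
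$$\sum_{k=1}^n\frac{\delta}{\delta+G_0(s_k)}\le K\Lambda\,(\delta/\varepsilon)^{3/2}.$$

*Proof.* It suffices to show that, for $Y\ge\delta$,
$$\#\{k:G_0(s_k)\le Y\}\le K\Lambda\,\frac\delta\varepsilon\sqrt{Y/\varepsilon}.\tag{2.1}$$
Indeed, the required sum is at most $\sum_{j\ge0}2^{1-j}\#\{k:G_0(s_k)\le2^j\delta\}$.

On the interval $J=\{G_0\le Y\}$, all the functions lie between $0$ and $3Y$. If $s_k$ is within $\varepsilon/4$ of an endpoint of $J$, then $G_k-G_{k-1}\ge\varepsilon/2$ at that endpoint. There are at most $8\delta/\varepsilon$ such indices.

Divide the remaining $s_k\in J$ into at most $K\Lambda$ classes, in each of which the distance to the nearer endpoint lies in a dyadic range $(\lambda,2\lambda]$. Fix a class. Put $\kappa=Y/\lambda^2$ and, for $0\le k\le n$, define
$$E_k(z)=\min_{|s|\le1}\Big\{G_k(s)+\frac\kappa2(s-z)^2\Big\}.$$
Then $E_0\le\dots\le E_n\le E_0+2\delta$.

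For $k$ in the class, take a subgradient $\sigma_k$ of $G_k$ at $s_k$. Since $|\sigma_k|\le3Y/\lambda$, the point $z_k=s_k+\sigma_k/\kappa$ is within $3\lambda$ of $s_k$. The subgradient inequality and the choice $s=s_k$ give, respectively,
$$E_k(z)\ge G_k(s_k)+\sigma_k(z-s_k)-\frac{\sigma_k^2}{2\kappa},\qquad
E_{k-1}(z)\le G_k(s_k)-\varepsilon+\frac\kappa2(z-s_k)^2.$$
Hence $E_k(z)-E_{k-1}(z)\ge\varepsilon-\frac\kappa2(z-z_k)^2$. This is at least $\varepsilon/2$ when $|z-z_k|\le\lambda\sqrt{\varepsilon/Y}$.

All these intervals lie within $6\lambda$ of an endpoint of $J$, hence in a set of measure at most $24\lambda$. Integration over that set bounds the size of the class by $48(\delta/\varepsilon)\sqrt{Y/\varepsilon}$. This proves (2.1). $\square$

In the next two lemmas, and in the proof of Proposition 2.4, $a_1,\dots,a_n$ is an $\varepsilon$-chain on $\Omega=\Omega_d$, with points $u_i$ and times $t_i\in[0,1]$. We write
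$$f_i=\max_{j\le i}a_j,\qquad U_i=\{u\in\Omega:a_i(u)\ge f_{i-1}(u)\}\quad(i\ge2).$$
The set $U_i$ is compact and convex, and it contains $u_i$.

**Lemma 2.2.** *Suppose that $U_i-u_i$ lies in the unit ball of a norm $\|\cdot\|_*$. If $u\in\Omega$ and $\|u-u_i\|_*>1$, then*
$$f_{i-1}(u)\ge a_i(u)+\varepsilon(\|u-u_i\|_*-1).\tag{2.2}$$
*Consequently, for all $u\in\Omega$ and $0\le\theta\le1$,*
$$f_i(u)\ge a_i(u)+\theta\varepsilon(\|u-u_i\|_*-1).\tag{2.3}$$

*Proof.* The convex function $f_{i-1}-a_i$ is at most $-\varepsilon$ at $u_i$. By continuity, it is nonnegative at $u_i+(u-u_i)/\|u-u_i\|_*$. This gives (2.2). Together with $f_i\ge a_i$, it gives (2.3). $\square$

The next lemma compares the chain with a coarser one.

**Lemma 2.3.** *Let $0<r\le1$ and $\delta>0$. The indices can be divided into at most $2r^{-2}$ consecutive blocks with the following properties. For a block $W$ with first index $i_*$, there are affine functions $c_1,\dots,c_m$, where $m=m_W\ge0$, such that, with $g_0=f_{i_*}$ and $g_l=\max(g_{l-1},c_l)$:*

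(i) *the functions $a_i$ $(i\in W)$ and $c_l$ are within distance $r$ of one another;*

(ii) *$g_l\le g_{l-1}+\delta$, and $f_i\le g_m+\delta$ for $i\in W$;*

(iii) *apart from at most $m+1$ exceptional indices, which include $i_*$, each $i\in W$ has an index $l(i)$ with*
$$g_{l(i)}\le f_{i-1}\le f_i\le g_{l(i)}+\delta.$$

*Moreover, $\sum_Wm_W\le N_d(\delta)$.*

*Proof.* Interpolate linearly to obtain a path $a(t)$ with $a(t_i)=a_i$. Convexity of the squared norm gives $\|a(t)-a(t')\|_\infty^2\le|t-t'|$. Form the blocks according to the value of $\lfloor t_i/r^2\rfloor$.

In a block, start with $\tau_0=t_{i_*}$. Let $\tau_l$ be the first time after $\tau_{l-1}$, and not beyond the last time of the block, at which
$$\max_\Omega\,(a(\tau_l)-g_{l-1})=\delta.$$
Put $c_l=a(\tau_l)$, and stop when no such time exists. The process ends because $\tau_l-\tau_{l-1}\ge\delta^2$.

By continuity, $a(t)\le g_l+\delta$ from time $\tau_l$ until the next selected time or the end of the block. Properties (i) and (ii) follow.

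Call $i$ exceptional if $i=i_*$ or if $(t_{i-1},t_i]$ contains some $\tau_l$ with $l\ge1$. For any other $i$, property (iii) holds with the largest $l$ such that $\tau_l\le t_{i-1}$.

Finally, the functions selected in earlier blocks lie below $g_0$. Hence the selected functions of all blocks form one $\delta$-chain of duration at most $1$. $\square$

We now prove the main estimate. An index whose set $U_i$ is wide in two directions can be counted in a lower dimension. If $U_i$ is thin, the count inside a block reduces to one variable.

**Proposition 2.4.** *Let $0<\varepsilon\le1$ and $\Delta\ge1$. Then*
$$N_3(\varepsilon)\le32\Delta\,\varepsilon^{-4/3}+2\Delta N_3(\Delta\varepsilon).\tag{2.4}$$
*For $d\ge4$ and every $A>0$,*
$$N_d(\varepsilon)\le K\Big[A\,N_{d-2}(\varepsilon/2)+\frac{\Lambda^2\Delta}{A\varepsilon^2}+\Lambda^3\Delta^{3/2}N_d(\Delta\varepsilon)\Big].\tag{2.5}$$

*Proof.* Put $\delta=\Delta\varepsilon$.

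*Step 1: the case $d=3$.* Let $A=\varepsilon^{-1/3}$. If $U_i$ contains a point farther than $1/A$ from $u_i$, then concavity of $a_i-f_{i-1}$ gives $f_i-f_{i-1}\ge\varepsilon/2$ on an interval of length $1/(2A)$. Since $f_n-f_1\le1$, there are at most $8A/\varepsilon$ such indices.

Apply Lemma 2.3 with $r=A\varepsilon/2$. For any remaining $i\ne i_*$ in a block, (2.3) with the norm $A|\cdot|$ gives
$$f_i(u)\ge a_i(u)+r|u-u_i|-\varepsilon/2.$$
Since $a_i-a_{i_*}$ is $r$-Lipschitz,
$$\min_\Omega(f_i-a_{i_*})\ge(a_i-a_{i_*})(u_i)-\frac\varepsilon2\ge\min_\Omega(f_{i-1}-a_{i_*})+\frac\varepsilon2.$$
By Lemma 2.3(ii), this minimum rises by at most $(m_W+1)\delta$ in the block. The block therefore contributes at most $1+2\Delta(m_W+1)$ further indices. Summation over the blocks proves (2.4).

*Step 2: wide indices for $d\ge4$.* For $i\ge2$, let
$$v_i=\max_{u\in U_i}|u-u_i|,$$
attained at a point $u_i'$ and in a coordinate $\alpha$. Let $\omega_i$ be the multiple of $u_i'-u_i$ with $\omega_i^\alpha=1$, so that $|\omega_i|=1$. Let
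$$w_i=\max\{|x-x^\alpha\omega_i|:x\in U_i-u_i\},$$
attained at $x=u_i''-u_i$ and in a coordinate $\beta\ne\alpha$. Every point of $\Omega$ within $\varepsilon$ of $u_i$ belongs to $U_i$. Thus
$$\varepsilon\le v_i\le2,\qquad\varepsilon\le w_i\le2v_i.$$
Call $i$ *wide* if $v_iw_i\ge1/A$, and *thin* otherwise.

On the triangle with vertices $u_i$, $(u_i+u_i')/2$ and $(u_i+u_i'')/2$, we have $a_i-f_{i-1}\ge\varepsilon/2$. Its projection onto the coordinates $(\alpha,\beta)$ has area $v_iw_i/8$.

Fix $(\alpha,\beta)$ and $z\in[-1,1]^2$. Take the indices with this pair of coordinates whose projected triangles contain $z$, and restrict their functions to the section $(u^\alpha,u^\beta)=z$. They form an $(\varepsilon/2)$-chain on $\Omega_{d-2}$ of duration at most $1$. Integrating over $z$, we find at most
$$32d^2A\,N_{d-2}(\varepsilon/2)\tag{2.6}$$
wide indices.

*Step 3: auxiliary functions for thin indices.* Round $v_i,w_i$ up to powers of two, denoted $v,w$, and classify the thin indices by $(\alpha,v,w)$. There are at most $K\Lambda^2$ classes, and each has $w\le2v$ and $vw<4/A$. Fix a class, and relabel the coordinates so that $\alpha=1$. Put
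$$r=\frac{\varepsilon}{8w}\le\frac18,\qquad\rho=\frac{\varepsilon}{8v}\le\frac18,$$
and apply Lemma 2.3. Fix a block $W$. In Steps 3–5, $i$ ranges over its nonexceptional indices in the chosen class.

Lemma 2.2 applies with the norm
$$\|x\|_i=\max\{|x^1|/v,\ |x-x^1\omega_i|/w\}.$$
Let $\xi_i$ be the gradient of $a_i-a_{i_*}$, and put $\zeta_i=\langle\xi_i,\omega_i\rangle\in[-r,r]$. For $|\zeta-\zeta_i|\le\rho$, define
$$b_{i,\zeta}(u)=a_{i_*}(u)+\zeta(u^1-u_i^1)+(a_i-a_{i_*})(u_i)-\frac\varepsilon4.$$
With $x=u-u_i$, we have
$$b_{i,\zeta}(u)-a_i(u)+\frac\varepsilon4
=(\zeta-\zeta_i)x^1-\langle\xi_i,x-x^1\omega_i\rangle
\le(\rho v+rw)\|x\|_i=\frac\varepsilon4\|x\|_i.$$
By (2.3) and the chain property,
$$b_{i,\zeta}\le f_i\ \text{ on }\Omega,\qquad b_{i,\zeta}(u_i)\ge f_{i-1}(u_i)+\frac{3\varepsilon}4.\tag{2.7}$$
Call $i$ *low* if $b_{i,\zeta}\le g_0+2\delta$ on $\Omega$ for every admissible $\zeta$. Otherwise call it *high*.

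*Step 4: low indices.* For fixed $\zeta$, the functions $b_{i,\zeta}$ differ only by constants. By (2.7), these constants increase by at least $3\varepsilon/4$ from one admissible index to the next. For low $i$,
$$\tfrac34\varepsilon\le\max_\Omega(b_{i,\zeta}-g_0)\le2\delta.$$
So each $\zeta$ is admissible for at most $3\Delta$ low indices. Integration over $|\zeta|\le r+\rho$ bounds their number by
$$3\Delta(1+r/\rho)\le9\Delta v/w.\tag{2.8}$$

*Step 5: high indices.* We charge these indices to the functions $c_l$. For each high $i$, choose $b_i=b_{i,\zeta}$ with $\max_\Omega(b_i-g_0)>2\delta$, and put
$$\psi_i(l)=\max_\Omega(b_i-g_l).$$
This quantity is nonincreasing in $l$. We have $\psi_i(0)>2\delta$, while $\psi_i(l(i))\le\delta$ by (2.7) and Lemma 2.3(iii). For $1\le l\le m_W$, let
$$I_l=\{i\text{ high}:l\le l(i),\ \psi_i(l)\le2\delta\}.$$

If $i\in I_l$, then $b_i-\psi_i(l)\le\max(g_{l-1},c_l)$. By Lemma 1.2, there is $\theta_{il}\in[0,1]$ with
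$$b_i-\psi_i(l)\le(1-\theta_{il})g_{l-1}+\theta_{il}c_l.\tag{2.9}$$
The right side is at most $g_{l-1}+\theta_{il}\delta$, so $\psi_i(l-1)-\psi_i(l)\le\theta_{il}\delta$. Telescoping gives
$$\sum_{l:\,i\in I_l}\theta_{il}\ge1\qquad\text{for every high }i.\tag{2.10}$$
The right side of (2.9) is also at most $g_l-\theta_{il}(g_l-c_l)$. Since $g_l(u_i)\le f_{i-1}(u_i)\le b_i(u_i)$, we obtain
$$\theta_{il}\,(g_l-c_l)(u_i)\le2\delta.\tag{2.11}$$

Fix $l$, and list $I_l$ as $i_1<i_2<\cdots$. Put $h_0=g_l$ and $h_k=\max(h_{k-1},b_{i_k})$, and define
$$G_k(s)=\min\{(h_k-c_l)(u):u\in\Omega,\ u^1=s\}.$$
These functions are convex and nondecreasing in $k$, and $0\le G_0\le G_k\le G_0+2\delta$. They are $1$-Lipschitz, because $g_l-c_l$ is $1$-Lipschitz and each $b_i-c_l$ has Lipschitz constant at most $2r+\rho<1$.

We claim that, for $i=i_k$,
$$G_k(u_i^1)\ge G_{k-1}(u_i^1)+\varepsilon/2.\tag{2.12}$$
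Write $Q=(a_i-c_l)(u_i)$. Since $h_{k-1}\le f_{i-1}$, we have $G_{k-1}(u_i^1)\le Q-\varepsilon$. Now let $u=u_i+x\in\Omega$ with $x^1=0$, so that $\|x\|_i=|x|/w$.

Suppose first that $|x|\le w$. On this section $b_i-c_l$ differs from $a_{i_*}-c_l$ by a constant, so
$$(h_k-c_l)(u)\ge(b_i-c_l)(u)\ge Q-\frac\varepsilon4-rw\ge Q-\frac\varepsilon2.$$

Suppose next that $|x|>w$. By (2.2), $(f_{i-1}-a_i)(u)\ge8r|x|-\varepsilon$. For $j\in W$ with $j<i$, however, $(a_j-a_i)(u)\le r|x|-\varepsilon$. The maximum defining $f_{i-1}(u)$ is therefore attained at an index before the block, and $f_{i-1}(u)=g_0(u)$. Hence
$$(h_k-c_l)(u)\ge(g_0-c_l)(u)\ge Q+7r|x|-\varepsilon\ge Q-\frac\varepsilon8.$$
This proves (2.12).

By (2.11), $\theta_{il}\le3\delta/(\delta+G_0(u_i^1))$. Lemma 2.1, applied with $\varepsilon/2$, now gives $\sum_{i\in I_l}\theta_{il}\le K\Lambda\Delta^{3/2}$. By (2.10), the block has at most $K\Lambda\Delta^{3/2}m_W$ high indices.

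*Step 6: summation.* Counting exceptional, low and high indices, a block contains at most
$$11\Delta v/w+K\Lambda\Delta^{3/2}m_W$$
indices of the class. There are at most $2r^{-2}=128w^2/\varepsilon^2$ blocks, and $vw<4/A$. Thus the class has at most
$$\frac{K\Delta}{A\varepsilon^2}+K\Lambda\Delta^{3/2}N_d(\delta)$$
elements. Summing over the classes, and adding (2.6) and the first index, proves (2.5). $\square$

**Theorem 2.5.** *Let $d\ge2$ and $p>\gamma_d$. For $0<\varepsilon\le1$,*
$$\frac{\varepsilon^{-\gamma_d}}{K\Lambda}\le N_d(\varepsilon)\le K\varepsilon^{-p}.$$

*Proof.* The case $d=2$ is clear.

*Upper bound.* Put
$$\vartheta_d=\limsup_{\varepsilon\to0}\frac{\log N_d(\varepsilon)}{\log(1/\varepsilon)}\le2.$$
We must show that $\vartheta_d\le\gamma_d$. Fix $0<\eta<1$, and take $\Delta=\varepsilon^{-\eta}$. By (2.4),
$$\vartheta_3\le\max\{\tfrac43+\eta,\ \eta+(1-\eta)\vartheta_3\}.$$
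So either $\vartheta_3\le\frac43+\eta$ or $\vartheta_3\le1$. Hence $\vartheta_3\le\frac43$.

Let $d\ge4$, and assume that $\vartheta_{d-2}\le\gamma_{d-2}$. Taking $A=\varepsilon^{\gamma_{d-2}/2-1}$ in (2.5) gives
$$\vartheta_d\le\max\{\gamma_d+\eta,\ \tfrac32\eta+(1-\eta)\vartheta_d\}.$$
So either $\vartheta_d\le\gamma_d+\eta$ or $\vartheta_d\le\frac32\le\gamma_d$. Letting $\eta\to0$ completes the induction.

*Lower bound for $d=3$.* We may assume that $\varepsilon$ is small. Let $m=2^k$. For $y\in\Gamma_m$, put $\zeta=y^1-y^2$ and
$$b_y(u)=\varepsilon(2m\zeta u-\zeta^2+y^1+y^2).$$
Then $\|b_y-b_{\bar y}\|_\infty\le10m\varepsilon|y-\bar y|$. With $\bar\zeta=\bar y^1-\bar y^2$, we also have
$$(b_y-b_{\bar y})(\zeta/m)=\varepsilon\big[(\zeta-\bar\zeta)^2-(\bar y^1-y^1)-(\bar y^2-y^2)\big].$$
This difference is always at least $-(2m-2)\varepsilon$. If $\bar y$ precedes $y$, Lemma 1.5(i) gives
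$$(\bar y^1-y^1)+(\bar y^2-y^2)\le|\zeta-\bar\zeta|-2,$$
so the difference is at least $2\varepsilon$.

It follows that the functions
$$2m\varepsilon j+b_y,\qquad1\le j\le J=\lfloor1/(4m\varepsilon)\rfloor,\quad y\in\Gamma_m,$$
ordered first by $j$ and then by $y$, form an $\varepsilon$-chain. By Lemma 1.5(ii), its duration is at most $\frac12+50(3k+1)m^3\varepsilon$. Take the largest $k$ for which this bound is at most $1$. Then $m\ge K^{-1}(\varepsilon\Lambda)^{-1/3}$, and the chain has length $Jm^2\ge K^{-1}\varepsilon^{-4/3}\Lambda^{-1/3}$.

*From $d$ to $d+2$.* Take an $\varepsilon$-chain $a_1,\dots,a_N$ on $\Omega_d$ of duration at most $\frac14$, where $N=N_d(2\varepsilon)$. For $y\in\Gamma_m$ and $z\in[-1,1]^2$, now put
$$b_y(z)=\varepsilon(2m\langle y,z\rangle-\|y\|^2).$$
Then
$$(b_y-b_{\bar y})(y/m)=\varepsilon\|y-\bar y\|^2,\qquad\|b_y-b_{\bar y}\|_\infty\le8m\varepsilon|y-\bar y|.$$
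The functions $a_i(u)+b_y(z)$, ordered first by $i$ and then by $y$, form an $\varepsilon$-chain on $\Omega_{d+2}$ with points $(u_i,y/m)$. Its duration is at most $\frac12+128(3k+1)Nm^4\varepsilon^2$.

The upper bound already proved gives $N\varepsilon^2\to0$. For small $\varepsilon$, there is therefore a largest $k\ge0$ for which this duration bound is at most $1$. For that $k$,
$$N_{d+2}(\varepsilon)\ge Nm^2\ge\frac{\sqrt N}{K\varepsilon\sqrt\Lambda}.$$
The lower bound follows by induction. $\square$

We can now prove the main theorem. It holds for any decreasing sequence of closed convex sets with a common point.

**Theorem 2.6.** *Let $d\ge2$ and $p>\gamma_d$. Let $C_1\supset C_2\supset\cdots$ be closed convex subsets of $\mathbb R^d$ containing a nonempty set $F$. Put $x_n=P_{C_n}x_0$ and $R=\operatorname{dist}(x_0,F)$. Then*
$$\sum_{n\ge1}\operatorname{dist}(x_n,C_{n+1})^p\le KR^p.$$
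*In particular, for any $T_n\in\mathcal T$ on $\mathbb R^d$ with a common fixed point, the method (1.1) satisfies*
$$\sum_{n\ge1}\|x_n-T_nx_n\|^p\le KR^p.$$

*Proof.* The second assertion follows from the first, because $F\subset C_{n+1}\subset H(x_n,T_nx_n)$.

Assume that $x_0=0$ and $R>0$. Put $s_n=\|x_n\|^2$ and $r_n=\operatorname{dist}(x_n,C_{n+1})$. For $m>n$, the projection inequality gives $\langle x_n,x_m-x_n\rangle\ge0$. Hence
$$\|x_m-x_n\|^2\le s_m-s_n,\qquad0\le\langle x_n,x_m-x_n\rangle\le\tfrac12(s_m-s_n).\tag{2.13}$$
If $r_n>0$, there is also a unit vector $\nu_n$ with
$$\langle\nu_n,x_n-x_m\rangle\ge r_n\qquad(m>n).\tag{2.14}$$

Fix $p'\in(\gamma_d,p)$. We first show that, for $0<\varepsilon\le1$, the set
$$I=\{n:\tfrac12<\|x_n\|\le1,\ r_n\ge\varepsilon\}$$
satisfies
$$\#I\le K\varepsilon^{-p'}.\tag{2.15}$$
It is finite by (2.13). Put $\kappa=3\sqrt d$ and $\varepsilon'=\varepsilon/\kappa$. For $n\in I$, choose a coordinate $\alpha$ with $|x_n^\alpha|\ge1/(2\sqrt d)$, and set
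$$\mu_n=\frac1\kappa\Big(\nu_n-\frac{\nu_n^\alpha}{x_n^\alpha}x_n\Big).$$
Then $\mu_n^\alpha=0$ and $|\mu_n|\le1$. By (2.13) and (2.14),
$$\langle\mu_n,x_n-x_m\rangle+s_m-s_n\ge\varepsilon'\qquad(m>n).\tag{2.16}$$
If $|\mu_n|\le\sqrt{\varepsilon'}$, then (2.13) and (2.16) imply $s_{n+1}-s_n\ge\varepsilon'/(4d)$. There are at most $K/\varepsilon$ such indices.

For any other $n\in I$, let $\sigma\le1$ be the power of two with $\sigma/2<|\mu_n|\le\sigma$. Choose $\beta\ne\alpha$ with $\mu_n^\beta=\pm|\mu_n|$. Classify these indices by $\alpha$, $\beta$, the sign, and $\sigma$. In one class, let $\hat x$ denote $x$ with its coordinates $\alpha,\beta$ deleted, and define
$$a_n(u)=\pm x_n^\beta+\langle u,\hat x_n\rangle-\frac{2s_n}\sigma,\qquad u_n=\frac{\hat\mu_n}{|\mu_n|}\in\Omega_d.$$
By (2.16), $a_n(u_n)-a_m(u_n)\ge\varepsilon'/\sigma$ for $m>n$ in the class.

Divide the class into at most $2\sigma^{-2}$ groups according to $\lfloor s_n/\sigma^2\rfloor$. Within a group,
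$$\|a_m-a_n\|_\infty\le(\sqrt d+2)\sqrt{s_m-s_n}\le\kappa\sqrt{s_m-s_n}.$$
Read backwards, a group is therefore an $(\varepsilon'/\sigma)$-chain of duration at most $\kappa^2\sigma^2$. Since $\sigma^2>\varepsilon'$, Theorem 2.5 bounds the size of the class by
$$2\sigma^{-2}N_d\Big(\frac{\varepsilon'}{\kappa\sigma^2}\Big)\le K\sigma^{2p'-2}\varepsilon^{-p'}.$$
As $p'>1$, summation over the classes proves (2.15).

Now consider the shells $2^{-k-1}R<\|x\|\le2^{-k}R$, $k\ge0$. The norms $\|x_n\|\le R$ are nondecreasing, and $r_n\le\|x_{n+1}-x_n\|\le\|x_{n+1}\|$. Each shell is entered at most once, so the steps that enter a new shell contribute at most $\sum_k(2^{-k}R)^p$ to $\sum_n r_n^p$.

For the steps within the $k$th shell, (2.15) and rescaling bound the contribution by
$$K(2^{-k}R)^p\sum_{j\ge0}2^{-jp}2^{(j+1)p'}\le K(2^{-k}R)^p.$$
Summation over $k$ completes the proof. $\square$

To prove sharpness, we turn chains into iterates.

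**Lemma 2.7.** *Let $z_1=0,z_2,\dots$ be a finite or infinite sequence in $\mathbb R^{d-1}$, and let $0=t_1<t_2<\cdots\le1$. Suppose there are unit vectors $\mu_n$ and numbers $\delta_n>0$ such that*
$$\|z_m-z_n\|^2\le t_m-t_n,\qquad\langle\mu_n,z_n-z_m\rangle\ge2\delta_n\qquad(m>n).\tag{2.17}$$
*Then there are $y_n\in\mathbb R^d$ with $1=\|y_1\|<\|y_2\|<\cdots\le e$, and unit vectors $\nu_n\perp y_n$, such that*
$$y_m\in H(0,y_n),\qquad\langle\nu_n,y_m\rangle\le-\delta_n\qquad(m>n).\tag{2.18}$$
*Every $\varepsilon$-chain on $\Omega_d$ of duration at most $1$ yields a sequence of the same length satisfying (2.17), with $\delta_n=\varepsilon/(2\sqrt d)$.*

*Proof.* Put $q_n=(z_n,1)/\|(z_n,1)\|$ and $y_n=e^{t_n}q_n$. Projection onto the unit ball is nonexpansive, so for $m>n$,
$$\langle q_n,q_m\rangle\ge1-\tfrac12(t_m-t_n)\ge e^{-(t_m-t_n)}.$$
Thus $\langle y_n,y_m\rangle\ge\|y_n\|^2$, that is, $y_m\in H(0,y_n)$.

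Let $\nu_n$ be the normalization of $(\mu_n,-\langle\mu_n,z_n\rangle)$. It is orthogonal to $y_n$. Since $\|z_j\|\le1$ for all $j$, both normalizing factors are at most $\sqrt2$. The second part of (2.18) follows.

For the last assertion, take the coefficient vectors of the chain in reverse order, translated to start at $0$. Use the normalized vectors $(1,u_i)$ as the $\mu_n$. $\square$

The second condition in (2.18) says that $y_m\in H(y_n,y_n-\delta_n\nu_n)$.

**Theorem 2.8.** *For every $d\ge2$, there is a continuous $T\in\mathcal T$ on $\mathbb R^d$ with exactly one fixed point such that (1.1), with $T_n=T$ and $x_0=0$, satisfies*
$$\sum_{n\ge1}\|x_n-Tx_n\|^p=\infty\qquad\text{for every }0<p<\gamma_d.$$

*Proof.* Put $\lambda_1=\frac14$ and $\lambda_{k+1}=\lambda_k\varepsilon_k/(4\sqrt d)$. By Theorem 2.5, we can choose $\varepsilon_k\in(0,1]$ successively so that
$$(N_d(\varepsilon_k)-1)\,\lambda_{k+1}^{\gamma_d-1/k}\ge1.\tag{2.19}$$
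For each $k$, take the sequence (2.17) given by a longest $\varepsilon_k$-chain, and scale it by $\lambda_k$. Translate these pieces so that each starts at the last point of its predecessor. Assign each shared point to the later piece only.

All pieces after the $k$th lie within $\sum_{j>k}\lambda_j\le2\lambda_{k+1}$ of the first point of piece $k+1$. The resulting infinite sequence therefore satisfies the second condition of (2.17), with $\delta_n=\lambda_{k+1}$ on piece $k$.

To obtain the first condition, multiply the times of piece $k$ by $\lambda_k^2$ and insert a gap $4\lambda_k^2$ after it. The total time is at most $5\sum_k\lambda_k^2<1$.

Lemma 2.7 now gives $y_n$ and $\nu_n$. The $y_n$ converge to a point $y$, since $\|y_m-y_n\|^2\le\|y_m\|^2-\|y_n\|^2$ for $m>n$. By (2.19), $\sum_n\delta_n^p=\infty$ whenever $0<p<\gamma_d$.

We prescribe $T$ along the run. Put $T0=y_1$, so that $x_2=y_1$. Suppose that the current iterate is $y_n$ and that the current set contains every $y_m$ with $m\ge n$. Put
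$$Ty_n=y_n-\delta_n\nu_n.$$
The new set contains every $y_m$ with $m>n$. Let $x'$ be the next iterate. If $x'\ne y_{n+1}$, then $\|x'\|<\|y_{n+1}\|$, so $x'\notin H(0,y_{n+1})$. In that case put
$$Tx'=P_{H(0,y_{n+1})}x'.$$
The corresponding cut is $H(0,y_{n+1})$, and the following iterate is $y_{n+1}$. In either case the induction continues.

Each cut removes the current iterate and contains $y$. Hence the iterates are distinct and differ from $y$. Moreover,
$$\|Tx_k-y\|^2\le\|x_k-y\|^2\le\|y\|^2-\|x_k\|^2\longrightarrow0.$$
With $Ty=y$, the prescribed mapping is thus continuous on the closed set $\{x_k:k\ge1\}\cup\{y\}$. Extend it by Lemma 1.3. Every $\delta_n$ occurs as a residual, so the series diverges. $\square$

**Remark 2.9.** Since $\gamma_d\to2$, no exponent below $2$ is valid for all cutters on an infinite-dimensional Hilbert space. To see this, compose the mapping of Theorem 2.8 with the orthogonal projection onto a $d$-dimensional subspace.

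## 3. Deduced Results

Throughout this section, $H=\mathbb R^d$ with $d\ge2$, $C_1=H$, $x_1=x_0$ and $x_{n+1}=P_{C_{n+1}}x_0$. We first give rates for the relaxed methods of [3].

**Theorem 3.1.** *Let $T\in\mathcal T$ have a fixed point, let $0\le\alpha_n\le\bar\alpha<1$, and let*
$$C_{n+1}=C_n\cap H\big(x_n,\alpha_nx_n+(1-\alpha_n)Tx_n\big).$$
*Then, for every $p>\gamma_d$,*
$$\min_{1\le k\le n}\|x_k-Tx_k\|\le\frac{K\operatorname{dist}(x_0,\operatorname{Fix}(T))}{1-\bar\alpha}\,n^{-1/p}.\tag{3.1}$$
*The same estimate holds for a quasi-nonexpansive mapping $S$ with a fixed point, when*
$$C_{n+1}=\{z\in C_n:\|z-\alpha_nx_n-(1-\alpha_n)Sx_n\|\le\|z-x_n\|\}.$$

*Proof.* By Lemma 1.1, Theorem 2.6 applies to $T_n=\alpha_nI+(1-\alpha_n)T$. Since $\|x-T_nx\|\ge(1-\bar\alpha)\|x-Tx\|$, we obtain (3.1). The second method is the first with $T=(I+S)/2$. $\square$

For a finite family of at least two mappings, we obtain the exact exponent of the running time.

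**Theorem 3.2.** *Fix $M\ge2$. For $S_1,\dots,S_M\in\mathcal T$ with $F=\bigcap_j\operatorname{Fix}(S_j)\ne\emptyset$, let*
$$C_{n+1}=C_n\cap\bigcap_{j=1}^MH(x_n,S_jx_n).$$
*Let $\mathcal N(\varepsilon)$ be the supremum, over all such families and starting points, of the first $n$ for which*
$$\max_j\|x_n-S_jx_n\|\le\varepsilon\operatorname{dist}(x_0,F).$$
*For every $p>\gamma_d$ and $0<\varepsilon\le1$,*
$$\frac{\varepsilon^{-\gamma_d}}{K\log(2/\varepsilon)}\le\mathcal N(\varepsilon)\le K\varepsilon^{-p}.$$
*The lower bound remains true when the mappings are required to be continuous.*

*Proof.* The upper bound follows from Theorem 2.6, because $\operatorname{dist}(x_n,C_{n+1})\ge\max_j\|x_n-S_jx_n\|$.

For the lower bound, let $\varepsilon$ be small. Lemma 2.7 gives $y_1,\dots,y_N$ with $N=N_d(6\sqrt d\,\varepsilon)$ and $\delta_n=3\varepsilon$. Put $S_10=S_20=y_1$ and $S_1y_N=S_2y_N=y_N$. For $n<N$, put
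$$S_1y_n=y_n-3\varepsilon\nu_n,\qquad S_2y_n=P_{H(0,y_{n+1})}y_n.$$
Extend both mappings by Lemma 1.3, with fixed point $y_N$, and set $S_j=S_2$ for $j>2$.

Starting from $x_0=0$, the iterates are $0,y_1,\dots,y_N$, by (2.18). The first $N$ of them have residual at least $3\varepsilon>\varepsilon\|y_N\|$. Theorem 2.5 completes the proof. $\square$

Finally, (1.1) with projections onto half-spaces includes the online maximum margin algorithm. Given signed examples $\xi_n\in\mathbb R^d$, this algorithm uses the least-norm solution $x_n$ of $\langle x,\xi_j\rangle\ge1$ $(j<n)$. A *mistake* is an index with $\langle x_n,\xi_n\rangle\le0$. Suppose that $\|\xi_n\|\le1$ and that some unit vector has inner product at least $\varepsilon$ with every $\xi_n$. Li and Long [12] bounded the number of mistakes by $\varepsilon^{-2}$.

**Corollary 3.3.** *Under these assumptions, for fixed $d\ge2$, the worst-case number of mistakes is $\varepsilon^{-\gamma_d+o(1)}$ as $\varepsilon\to0$.*

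*Proof.* Here $x_0=0$, $R\le1/\varepsilon$, and each mistake has $\operatorname{dist}(x_n,C_{n+1})\ge1$. Theorem 2.6 gives the upper bound.

For the lower bound, use the points from the preceding proof. For $n=1,\dots,N-1$, present first $3\varepsilon y_n/\|y_n\|^2$ and then $-\nu_n$. By (2.18), the vector $y_N/(3\varepsilon)$ satisfies all the constraints, and its norm is at most $1/\varepsilon$. When $-\nu_n$ arrives, the current solution is $y_n/(3\varepsilon)$, which is orthogonal to it. Thus there are at least $N-1$ mistakes. $\square$

**Remark 3.4.** The run in Theorem 2.8 may have very small residuals between the large ones. It proves that $\gamma_d$ is the critical summability exponent for a single mapping, but it does not prove that the best-residual rate (3.1) is optimal for a single mapping. We leave that question open, along with the critical exponent for a single nonexpansive mapping.
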